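\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\tu}{\widetilde u}
\newcommand{\ty}{\widetilde y}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\rP}{\mathrm P}
\newcommand{\rQ}{\mathrm Q}
\newcommand{\rM}{\mathrm M}

\begin{document}
\title{A sharp lower bound for the sampling error of a tensor ROM\\ for a class of parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Galerkin LRTD--ROM interpolates a compressed snapshot tensor in the parameters and projects the equation on $\ell$ leading singular vectors of the result. Its known error estimate contains the term $\delta^p$, where $\delta$ is the step of the parameter grid and $p$ is the interpolation order. The paper studies how much of this term can be removed by increasing $\ell$. We consider linear parabolic problems with zero initial data which, near two flat pieces of the Dirichlet boundary, are heat equations with constant conductivities and sources subject to an explicit nondegeneracy condition. The thermal block is an example. For small $\delta$, every $\ell$, and snapshots accurate to $e^{-C\sqrt\ell}$, the worst-case energy error is proved to be at least $c\,\delta^p\ell^{-3/4}$. An explicit problem of this class attains the rate once $\ell\ge C\ln^2\delta$. For one-parameter problems with $p+1$ suitable materials at the boundary, the order $p$ is, up to a logarithm, a barrier for all stable linear combinations of the same snapshots. For a single material with the conductivity as the parameter, in contrast, the order in $\delta$ is infinite.
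\end{abstract}

\section{Introduction}
A reduced order model (ROM) for a parametric problem is trained on finitely many parameter values and then used at others. The error this causes is the sampling error. Upper bounds for it are available for several methods, but little is known about its actual size.

The classical analysis of the proper orthogonal decomposition (POD) \cite{KV} concerns the trajectory that generated the basis. Mamonov and Olshanskii introduced a ROM based on a low-rank tensor decomposition (LRTD) of the snapshots \cite{MO22}. For linear parabolic problems they gave the out-of-sample estimate \cite{MO}
\begin{equation}\label{MO}
E^2\le C\big(\Delta t^2+h^{2m}+C_{\rm inv}(\eps^2+\delta^{2p}+\Lambda_{\ell+1})\big).
\end{equation}
Here $E$ is the energy error maximized over the parameters, $\Delta t$ and $h^m$ account for the discretization, $\eps$ is the compression accuracy, $\Lambda_{\ell+1}$ is the largest POD tail of a single trajectory, and $C_{\rm inv}$ is an inverse inequality constant. Related upper bounds are known for other interpolation rules and inner products \cite{VCG}, for tensor ROMs in inverse problems \cite{IMO}, and for parametric POD \cite{GGN,MXZ}. The order $\delta^2$ is observed for $p=2$ in the experiments of \cite{MO}. We know of no earlier lower bound for the sampling term that applies for all $\ell$.

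Such a bound does not follow from the sharpness of polynomial interpolation. The ROM uses only the \emph{span} of the interpolated trajectory, and the Galerkin step chooses new coefficients in this span. As $\ell$ grows, the reduced spaces may become dense in a space containing all solutions. Width estimates do not give the bound either, since the best $\ell$-dimensional space for one trajectory has error $O(e^{-c\sqrt\ell})$ in our examples.

The present paper determines how much the Galerkin step can gain for a class of problems that includes the thermal block. The class is defined by local conditions near two flat pieces of the Dirichlet boundary. For small $\delta$ and accurately computed snapshots, every problem of the class satisfies
\begin{equation}\label{law}
E\ge c\,\delta^p\ell^{-3/4},
\end{equation}
and one of them satisfies the reverse inequality for all $\ell\ge C\ln^2\delta$. So the term $\delta^p$ need not be a floor for the error, but below it the convergence in $\ell$ is at best algebraic. If singular values are instead cut off at a level $\tau\le\delta^p$ that exceeds the snapshot error by a logarithmic factor, then $E\ge c\,\delta^p|\ln\tau|^{-3/2}$.

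The reason is a constraint shared by all snapshots. On a flat Dirichlet boundary the heat equation prescribes the second normal derivative of the solution. The ratio of these derivatives on two pieces of the boundary is therefore the same for all elements of the reduced space, and interpolation gets it wrong by about $\delta^p$. A constraint on second derivatives is invisible in $H^1$. Our main step is to convert it into an $H^1$ bound with the optimal loss.

The tools are classical: the M\"untz distance formula \cite{BE}, a trace argument in the manner of Landau \cite{La}, the biorthogonal families of Fattorini and Russell \cite{FR}, and geometric time meshes \cite{SS}. There is also a parallel with control theory. The span of an interpolated trajectory is the reachable set of an averaged control problem \cite{Zu}, and scaling arguments are known to limit the controllability of the heat equation on a half-line \cite{MZ}.

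Section~\ref{s:setup} describes the method and the class of problems. Section~\ref{s:aux} constructs a functional that almost annihilates the snapshots and bounds their singular values from below. The lower error estimates are proved in Section~\ref{s:error}. Section~\ref{s:ex} analyzes two examples. The first attains \eqref{law}, and the second shows that \eqref{law} can fail without the nondegeneracy condition.

\section{Problem formulation}\label{s:setup}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, $V$ a closed subspace with $H^1_0(\Omega)\subset V\subset H^1(\Omega)$, and $\cA\subset\R^D$ a closed cube. For $\alpha\in\cA$ consider
\begin{equation}\label{pde}
u_t+\cL(\alpha)u=\mathbf f_\alpha\quad\text{on }(0,T),\qquad u|_{t=0}=0 .
\end{equation}
The forms $a_\alpha(u,v)=\langle\cL(\alpha)u,v\rangle$ are uniformly bounded and coercive on $V$, and $\mathbf f_\alpha$ is uniformly bounded in $L^2(0,T;V')$. We write $\|\cdot\|_j$ for the norm of $H^j(\Omega)$, $\|\cdot\|_{j,T}$ for that of $L^2(0,T;H^j(\Omega))$, and $\|\cdot\|$ for that of $L^2(0,T)$. The energy estimate gives $\|u(t,\alpha)\|_0\le C$.

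Positive constants $c,C$ may depend on the problem, on $p$, and on the stability and norm equivalence constants introduced below. They never depend on $\alpha$, $\delta$, $\ell$, $h$, $\Delta t$, $\eps$, or the auxiliary quantities $k$ and $\tau$.

\subsection{LRTD--ROM}
Let $V_h\subset V$ be a finite element space, $\Delta t=T/N$ and $t_n=n\Delta t$. A sequence $(v^n)$ is identified with the function equal to $v^n$ on $(t_{n-1},t_n]$. In particular, $\bar u(\alpha)$ stands for the sequence $u(t_n,\alpha)$.

Consider a uniform Cartesian grid of step $\delta$ in $\cA$. At each node $\ha$ one computes the backward Euler finite element solution, and the resulting tensor is compressed with accuracy $\eps$. Denote by $\tu(\ha)$ the $V_h$-valued trajectory stored for the node $\ha$. Discretization and compression enter the lower bounds only through the \emph{snapshot error}
\begin{equation}\label{eta}
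\eta=\max_{\ha}\|\tu(\ha)-u(\ha)\|_{0,T}+\sup_{\alpha\in\cA}\|\bar u(\alpha)-u(\alpha)\|_{0,T}.
\end{equation}
Under the assumptions of \cite{MO} one has $\eta\le C(\Delta t+h^m+\eps)$.

A \emph{sampling functional} is a finite sum $\mu[g]=\sum_j\mu^jg(\alpha^j)$ with $\mu^j\in\R$ and $\alpha^j\in\cA$. We set $|\mu|=\sum_j|\mu^j|$. An interpolation rule assigns to every $\alpha$ a sampling functional $I_\alpha$ supported on the grid, with $|I_\alpha|\le C_e$. The \emph{Lagrange rule} uses the $p$ nearest nodes in each direction. For a given $\alpha$ put
\[
y=I_\alpha[u],\qquad \ty=I_\alpha[\tu].
\]

To a trajectory $z\in L^2(0,T;L^2(\Omega))$ we attach the operator
\[
\cS_z:L^2(0,T)\to L^2(\Omega),\qquad \cS_zg=\int_0^Tg(t)z(t)\,dt .
\]
Its singular values are denoted by $\sigma_j(z)$, and $\sigma_1(z)\le\|z\|_{0,T}$. Fix a Hilbert norm on $V_h$ that is uniformly equivalent to $\|\cdot\|_0$, and let $\ts_j(\alpha)$ be the singular values of $\cS_{\ty}$ with respect to it. The local reduced space $V^\ell(\alpha)$ is spanned by the first $\ell$ left singular vectors. The scaled Euclidean norm of nodal values on a quasi-uniform mesh gives the space of \cite{MO}, and the $L^2$ norm gives the variant in \cite{VCG}. If $\rP$ is the orthogonal projector of $V_h$ on $V^\ell(\alpha)$, then
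\begin{equation}\label{PQ}
\rP\cS_{\ty}=\cS_{\ty}\rQ
\end{equation}
with an orthogonal projector $\rQ$ in $L^2(0,T)$.

The LRTD--ROM solution $u_\ell$ is the backward Euler Galerkin solution of \eqref{pde} in $V^\ell(\alpha)$. Its error is
\[
E(\alpha)=\|\bar u(\alpha)-u_\ell\|_{1,T}=\Big(\Delta t\sum_{n=1}^N\|u(t_n,\alpha)-u_\ell^n\|_1^2\Big)^{\frac12},\qquad E=\sup_{\alpha\in\cA}E(\alpha).
\]

\subsection{The class of problems}
Fix a bounded measurable function $\varphi$ on $[0,T]$ with $\varphi=1$ on $[T/4,T]$. The main case is $\varphi\equiv1$. Other choices allow the source to be switched on smoothly.

\begin{definition}
A \emph{wall} is a box $B\subset\Omega$, equal to $(0,\rho)\times(-\rho,\rho)^{d-1}$ in suitable Cartesian coordinates $(x_1,x')$, such that all functions of $V$ vanish on the face $x_1=0$ and \eqref{pde} takes the form
\[
u_t=\kappa(\alpha)\Delta u+f(\alpha)\varphi(t)\quad\text{in }B,\qquad \kappa,f\in C^\infty(\cA),\quad\kappa>0 .
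\]
We set $\beta=f/\kappa$. Several walls are distinguished by a subscript.
\end{definition}

No structure is assumed outside the walls. We call a problem \emph{nondegenerate} if $u\in C^p(\cA;L^2(0,T;L^2(\Omega)))$ and there are two walls and an index $j$ such that
\begin{equation}\label{N}
H:=\beta_0\,\partial_{\alpha_j}^p\beta_1-\beta_1\,\partial_{\alpha_j}^p\beta_0\not\equiv0 .
\end{equation}

\begin{remark}[Thermal block]\label{r:block}
Let $\cA\subset(0,\infty)^D$, $V=H_0^1(\Omega)$, $\mathbf f_\alpha=1$, and $\cL(\alpha)=-\operatorname{div}(a\nabla\cdot)$ with $a=\alpha_j$ on the $j$-th block of a partition of $\Omega$. The solution is analytic in $\alpha$. If the first two blocks contain walls, then $\beta_0=1/\alpha_1$ and $\beta_1=1/\alpha_2$, so \eqref{N} holds for every $p$. The same is true on a square for $a=1+\alpha b(x)$, $\alpha\in[0,1]$, where $b\ge0$ is smooth and equals $0$ and $1$ near two opposite sides. This second problem has smooth coefficients and satisfies the uniform regularity condition of \cite{MO} for $m=1$.
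\end{remark}

\section{Approximation barrier}\label{s:aux}
We show that the snapshots lie very close to a hyperplane that does not contain the solution at a new parameter value. Three auxiliary results are needed.

\subsection{The solution near a wall}
The boundary layer is described by
\[
W(x,t)=\int_0^t\varphi(t-s)\operatorname{erf}\Big(\frac{x}{2\sqrt s}\Big)ds .
\]
This function solves $W_t=W_{xx}+\varphi$ for $x>0$ and vanishes for $x=0$ and for $t=0$.

\begin{lemma}\label{l:local}
For every wall and every sufficiently small $r>0$ one has, in $(0,r)\times(-r,r)^{d-1}$,
\begin{align}
u&=f\,W(x_1/\sqrt\kappa,t)+w &&\text{for } 0\le t\le T,\label{loc1}\\
u&=-\tfrac12\beta x_1^2+w^* &&\text{for } T/2\le t\le T.\label{loc2}
\end{align}
As functions of $x_1$, the remainders $w$ and $w^*$ extend to odd holomorphic functions in the disc $|x_1|<2r$, bounded by $C$. Moreover, $|w|\le Ce^{-c/t}$ in $(0,r)\times(-r,r)^{d-1}$.
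\end{lemma}

\begin{proof}
We use the interior estimates for the heat equation \cite[Ch.~5, \S12]{DiB}. If $v_t=\kappa\Delta v$ in $(-\rho,\rho)^d\times(t_0,T)$ and $v$ is bounded in $L^2$, then
\[
|\partial_{x_1}^jv|\le C^{j+1}j!,\qquad|\partial_t^jv|\le C^{j+1}(2j)!\qquad\text{in }(-\rho/2,\rho/2)^d\times[t_0+T/4,T].
\]
Define $w$ and $w^*$ in the whole box $B$ by \eqref{loc1} and \eqref{loc2}. Both vanish on $x_1=0$. The function $w^*$ solves the homogeneous equation for $t>T/4$. The function $w$, extended by zero to $t<0$, solves it for $t>-T/4$. The same holds for their odd reflections in $x_1$, and the first estimate gives the holomorphic extensions.

All time derivatives of $w$ vanish at $t=0$. By Taylor's formula and the second estimate, $|w|\le C(2Cjt)^j$ for all $j$. Take $j=\lfloor(2eCt)^{-1}\rfloor$.
\end{proof}

\subsection{An annihilating functional}
Suppose that there are $q+1$ walls, numbered $0,\dots,q$, and write $\boldsymbol\beta=(\beta_0,\dots,\beta_q)$. Let $\mu_1,\dots,\mu_q$ be sampling functionals such that
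\begin{equation}\label{mubound}
|\mu_j[g]|\le C\|g\|_{C^p(\cA)},
\end{equation}
and define
\begin{equation}\label{J}
J(\alpha)=\det\big(\boldsymbol\beta(\alpha),\mu_1[\boldsymbol\beta],\dots,\mu_q[\boldsymbol\beta]\big).
\end{equation}

\begin{lemma}\label{l:Psi}
For every integer $k\ge1$ there is a linear functional $\Psi$ such that
\begin{align}
&|\Psi(v)|\le Ck^{3/2}\|v\|_1,\quad|\Psi(v)|\le Ck^{7/2}\|v\|_0 &&\text{for }v\in V,\label{Psi1}\\
&|\Psi(\mu[u(t)])|\le C|\mu|\,2^{-k} &&\text{for }\mu\in\operatorname{span}\{\mu_j\},\ t\in[0,T],\label{Psi2}\\
&|\Psi(u(t,\alpha))-J(\alpha)|\le C\,2^{-k} &&\text{for }\alpha\in\cA,\ t\in[T/2,T].\label{Psi3}
\end{align}
\end{lemma}

\begin{proof}
Fix $r$ so that Lemma~\ref{l:local} applies to all the walls.

\emph{Step 1: removing the analytic remainders.} The M\"untz distance formula \cite[\S4.2]{BE} gives
\[
\operatorname{dist}_{L^2(0,1)}\big(x,\operatorname{span}\{1,x^2,\dots,x^{2k}\}\big)=\frac1{\sqrt3}\prod_{j=0}^k\frac{|2j-1|}{2j+2}\ge ck^{-3/2}.
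\]
Rescaling and normalizing the error of the best approximation, we obtain a polynomial $\psi$ of degree at most $2k$ with
\[
\int_0^r\psi\,x\,dx=1,\qquad\int_0^r\psi\,x^{2j}\,dx=0\quad(0\le j\le k),\qquad\|\psi\|_{L^2(0,r)}\le Ck^{3/2}.
\]
For a function $v$ of one variable put
\[
F_s(v)=\int_0^r\psi(x)\frac{d}{dx}\big[v(e^sx)\big]dx .
\]
Then $F_s(x^2)=2e^{2s}$ and $F_s(x^{2j+1})=0$ for $j\le k$. If $w$ is odd, holomorphic and bounded by $C$ in $|x|<2r$, its Taylor series yields
\begin{equation}\label{rem}
|F_s(w)|\le Ck^{3/2}\sum_{j>k}(2j+1)4^{-j}\le C2^{-k},\qquad s\le0 .
\end{equation}

Let $v_i(x_1)$ be the mean of $v$ over $x'\in(-r,r)^{d-1}$ in the $i$-th wall. We look for $\Psi$ in the form
\[
\Psi(v)=\sum_{i=0}^q\int\theta_i(s)F_s(v_i)\,ds,
\]
where $|\theta_i|\le C$ and the $\theta_i$ are supported in a fixed bounded subset of $(-\infty,0]$. By Lemma~\ref{l:local}, $\Psi(u(t,\alpha))$ is defined for every $t$. The first bound in \eqref{Psi1} follows from the Cauchy--Schwarz inequality. Since $v_i(0)=0$, we also have
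\[
F_s(v_i)=\psi(r)v_i(e^sr)-\int_0^r\psi'(x)v_i(e^sx)\,dx .
\]
The polynomial inverse inequalities give $|\psi(r)|+\|\psi'\|_{L^2(0,r)}\le Ck^2\|\psi\|_{L^2(0,r)}$. Integration in $s$ then proves the second bound in \eqref{Psi1}.

\emph{Step 2: cancelling the boundary layers.} Let $G(s,t)=F_s(W(\cdot,t))$ for $s\in\R$, and define weighted translations by
\[
(\rM_i(\alpha)\theta)(s)=f_i(\alpha)\,\theta\big(s+\tfrac12\ln\kappa_i(\alpha)\big).
\]
We have $F_s(W(\cdot/\sqrt\kappa,t))=G(s-\frac12\ln\kappa,t)$. Hence \eqref{loc1} and \eqref{rem} imply, for any sampling functional $\mu$,
\begin{equation}\label{layer}
\Big|\Psi(\mu[u(t)])-\int\Big(\sum_{i=0}^q\mu[\rM_i]\theta_i\Big)(s)\,G(s,t)\,ds\Big|\le C|\mu|2^{-k}.
\end{equation}

Finite linear combinations of translations form a commutative algebra. Consider a $(q+1)\times(q+1)$ matrix over this algebra whose rows $j=1,\dots,q$ are $(\mu_j[\rM_0],\dots,\mu_j[\rM_q])$, and let $\mathrm K_0,\dots,\mathrm K_q$ be the cofactors of row $0$. Fix $\theta\in C_c^\infty(\R)$ with $\int\theta(s)e^{2s}ds=-1$, supported to the left of $-q\max_{i,\alpha}|\ln\kappa_i(\alpha)|$, and set
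\[
\theta_i=\mathrm K_i\theta .
\]
These functions have the required supports. They are uniformly bounded, because \eqref{mubound} shows that $\mu_j[\rM_i]$ maps $C^{n+p}(\R)$ to $C^n(\R)$ with norm at most $C_n$.

A determinant with two equal rows vanishes, so $\sum_i\mu_j[\rM_i]\theta_i=0$ for every $j$. Together with \eqref{layer} this proves \eqref{Psi2}.

\emph{Step 3: the value at the solution.} By \eqref{loc2} and \eqref{rem},
\[
\Big|\Psi(u(t,\alpha))+\sum_{i=0}^q\beta_i(\alpha)\int\theta_i(s)e^{2s}ds\Big|\le C2^{-k},\qquad t\ge T/2 .
\]
Applying $\rM_i(\alpha)$ to a function multiplies its integral against $e^{2s}$ by $f_i(\alpha)/\kappa_i(\alpha)=\beta_i(\alpha)$. Therefore $-\int\theta_ie^{2s}ds$ is the cofactor of $\beta_i(\alpha)$ in \eqref{J}, and \eqref{Psi3} follows.
\end{proof}

\subsection{Singular values}
The next result relates the dimension $\ell$ to the truncation level. Root-exponential decay of this kind is familiar for Hankel operators \cite{Wi}. Here we need a lower bound that is uniform over interpolated trajectories.

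\begin{lemma}\label{l:sv}
Let $\varphi\equiv1$. If a sampling functional satisfies $|\mu|\le C$ and $|\mu[f]|\ge c$ for some wall, then
\[
\sigma_\ell(\mu[u])\ge e^{-C\sqrt\ell}\qquad\text{for all }\ell\ge1 .
\]
\end{lemma}

\begin{proof}
We may use complex scalars, since this does not change singular values. Let $k=\max\{k_0,\sqrt{8\pi\ell}\}$ with a large constant $k_0$. Consider functions $g$ supported in $[e^{-2k},e^{-k}]$ with $\int tg\,dt=0$. Write $W=t-Z$, where
\[
0\le Z(x,t)=\int_0^t\operatorname{erfc}\Big(\frac x{2\sqrt s}\Big)ds\le te^{-x^2/4t},
\]
and put $Z_g(x)=\int g(t)\,\mu[fZ(x/\sqrt\kappa,t)]\,dt$. By \eqref{loc1}, the bound $|w|\le Ce^{-c/t}$, and the decay of $Z$ for $x>r$,
\begin{equation}\label{sv1}
\|\cS_{\mu[u]}g\|_0\ge c\|Z_g\|_{L^2(0,\infty)}-C\exp(-ce^k)\|g\| .
\end{equation}

The Mellin transform of $Z$ is $\int_0^\infty x^{z-1}Z\,dx=t^{1+z/2}\Gamma(z)/\Gamma(2+z/2)$. Set
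\[
\omega(z)=\mu[f\kappa^{z/2}],\qquad\gamma(b)=2e^{9b/2}g(e^{2b}),\qquad\widehat\gamma(\xi)=\int_{-k}^{-k/2}\gamma(b)e^{i\xi b}db .
\]
Then $\|g\|\le e^{Ck}\|\gamma\|_{L^2}$. The Plancherel theorem on the line $z=\frac12+i\xi$ gives
\begin{equation}\label{sv2}
\|Z_g\|_{L^2(0,\infty)}^2=\frac1{2\pi}\int_\R\Big|\frac{\omega(z)\Gamma(z)}{\Gamma(2+z/2)}\Big|^2|\widehat\gamma(\xi)|^2d\xi .
\end{equation}
On this line $|\Gamma(z)/\Gamma(2+z/2)|\ge ce^{-\pi|\xi|/2}$.

The factor $\omega$ may have zeros. However, $\omega(z)(\min_\cA\kappa)^{-z/2}$ is holomorphic and bounded by $C$ for $\operatorname{Re}z\le\frac12$, and it equals $\mu[f]$ at $z=0$. The Poisson inequality for the logarithm of its modulus yields
\[
\int_\R\frac{\ln^-|\omega(\frac12+i\xi)|}{1+\xi^2}\,d\xi\le C,\qquad\ln^-x=\max\{0,-\ln x\}.
\]
By Chebyshev's inequality, $|\omega(\frac12+i\xi)|\ge e^{-Ck}$ on a set $\Xi\subset[-k,k]$ of measure at least $k$.

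Let $1\ge\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the quadratic form $\frac1{2\pi}\int_\Xi|\widehat\gamma|^2$ on $L^2(-k,-k/2)$. Their sum is $k|\Xi|/(4\pi)\ge k^2/(4\pi)$. A function with spectrum in $\Xi$ and unit $L^2(\R)$ norm has a derivative of norm at most $k$. Approximating such functions by constants on $j$ equal subintervals of $(-k,-k/2)$ shows that $\lambda_{j+1}\le k^4/j^2$. Since $\ell\le k^2/(8\pi)$,
\[
\frac{k^2}{8\pi}\le\sum_{j>\ell}\lambda_j\le\sum_{j\ge1}\min\Big\{\lambda_{\ell+1},\frac{k^4}{j^2}\Big\}\le2k^2\lambda_{\ell+1}^{1/2}.
\]
Thus $\lambda_{\ell+1}\ge(16\pi)^{-2}$. Take $\gamma$ in the span of the first $\ell+1$ eigenfunctions and impose the condition $\int tg\,dt=0$. This leaves a space of dimension at least $\ell$, on which \eqref{sv2} gives $\|Z_g\|_{L^2(0,\infty)}\ge e^{-Ck}\|g\|$. For large $k_0$ this dominates the last term of \eqref{sv1}. The min-max principle completes the proof.
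\end{proof}

\section{Lower error estimates}\label{s:error}
The arguments of this section use only that $u_\ell$ takes values in $V^\ell(\alpha)$. They apply equally to the best approximation from that space. We begin with a bound for a single parameter value and an arbitrary interpolation rule.

\begin{lemma}\label{l:point}
Suppose that there are two walls. Let $0<\tau\le\frac12$, $\ts_\ell(\alpha)\ge\tau$, and $\zeta:=\tau+|\ln\tau|^{7/2}\eta/\tau\le1$. Then
\begin{equation}\label{point}
\big|\beta_0(\alpha)I_\alpha[\beta_1]-\beta_1(\alpha)I_\alpha[\beta_0]\big|\le C|\ln\tau|^{3/2}E(\alpha)+C\zeta\big(\tau+\|\bar u(\alpha)-\ty\|_{0,T}\big).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:Psi} with $q=1$, $\mu_1=I_\alpha$ and $k=\lceil2\log_2(1/\tau)\rceil$. The left-hand side of \eqref{point} is $|J(\alpha)|$. By \eqref{Psi1}, \eqref{Psi2} and \eqref{eta},
\[
\|\Psi(\ty)\|\le C(2^{-k}+k^{7/2}\eta)\le C\zeta\tau .
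\]
The quantity $\|\Psi(\ty)\|$ is the norm of the functional $\Psi\circ\cS_{\ty}$ on $L^2(0,T)$. Hence \eqref{PQ} gives $\|\Psi(\rP\ty)\|\le C\zeta\tau$. Furthermore, every $v\in V^\ell(\alpha)$ equals $\cS_{\ty}g$ for some $g$ with $\|g\|\le C\|v\|_0/\tau$, so that $|\Psi(v)|\le C\zeta\|v\|_0$. Now apply $\Psi$ to
\[
\bar u=(\bar u-u_\ell)+\rP(u_\ell-\ty)+\rP\ty
\]
and take norms in $L^2(T/2,T)$. With \eqref{Psi3} we obtain
\[
|J(\alpha)|\le C\tau^2+Ck^{3/2}E(\alpha)+C\zeta\big(E(\alpha)+\|\bar u-\ty\|_{0,T}\big)+C\zeta\tau .
\]
Since $\tau\le\zeta\le1$, this implies \eqref{point}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let the problem be nondegenerate and let $I_\alpha$ be the Lagrange rule. There are $c,C_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$.
\begin{enumerate}
\item[\rm(a)] Let $0<\tau\le\delta^p$ and $\eta\le c\,\tau|\ln\tau|^{-7/2}$. If the dimensions $\ell=\ell(\alpha)$ are chosen so that $\ts_\ell(\alpha)\ge\tau$, then
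\[
E\ge c\,\delta^p|\ln\tau|^{-3/2}.
\]
\item[\rm(b)] Let $\varphi\equiv1$. If $\ell\ge1$ and $\eta\le e^{-C_0\sqrt\ell}$, then
\[
E\ge c\big(\delta^p\ell^{-3/4}+e^{-C_0\sqrt\ell}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an interior point $\alpha^*$ of $\cA$ with $H(\alpha^*)\ne0$. Among the midpoints of grid edges parallel to the axis $j$ from \eqref{N}, let $\alpha$ be one nearest to $\alpha^*$. At this point $I_\alpha$ is univariate interpolation, and its node polynomial has a value $\varpi$ with $|\varpi|\ge(\delta/2)^p$. The Lagrange remainder formula gives
\[
\beta_0(\alpha)I_\alpha[\beta_1]-\beta_1(\alpha)I_\alpha[\beta_0]=-\frac{\varpi}{p!}\big(H(\alpha^*)+O(\delta)\big).
\]
For small $\delta_0$ the left-hand side of \eqref{point} is therefore at least $c_1\delta^p$. Also $\|\bar u(\alpha)-\ty\|_{0,T}\le C(\delta^p+\eta)$.

(a) We have $\zeta\le\delta_0^p+c$ and $\eta\le\tau\le\delta^p$. If $c$ and $\delta_0$ are small, the last term of \eqref{point} is at most $c_1\delta^p/2$. The claim follows, already for $E(\alpha)$.

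(b) Since $H(\alpha^*)\ne0$, one of $f_0(\alpha^*)$, $f_1(\alpha^*)$ is nonzero. For small $\delta_0$, Lemma~\ref{l:sv} then applies both to $I_\alpha$ and to evaluation at $\alpha$. So $\sigma_\ell(y)$ and $\sigma_{\ell+1}(u(\alpha))$ are at least $e^{-C_1\sqrt\ell}$. The perturbation bound for singular values and the Eckart--Young theorem give
\[
\ts_\ell(\alpha)\ge c\big(\sigma_\ell(y)-C_e\eta\big),\qquad E(\alpha)\ge\sigma_{\ell+1}(u(\alpha))-\eta .
\]
Choose $C_2$ large, put $\tau=e^{-C_2\sqrt\ell}$, and then choose $C_0>C_2$ large. Then $\ts_\ell(\alpha)\ge\tau$, $E(\alpha)\ge\tau$, and $\eta$ satisfies the condition in (a). If $\tau\le\delta^p$, the proof of (a) gives $E(\alpha)\ge c\delta^p\ell^{-3/4}$. Otherwise $E(\alpha)\ge\tau>\delta^p$.
\end{proof}

\begin{remark}[The order $p$ cannot be raised]
For the problems of Remark~\ref{r:block}, $\Lambda_{\ell+1}^{1/2}$ is at most a constant times the sum of $e^{-c\sqrt\ell}$ and the error of the full order model; see the first step in the proof of Lemma~\ref{l:up}. Given $q>p$, take $\ell=\lceil C_q\ln^2\delta\rceil$ and sufficiently small $h,\Delta t,\eps$. Then $\Delta t+h^m+\eps+\Lambda_{\ell+1}^{1/2}\le\delta^q$, while $E\ge c_q\delta^p|\ln\delta|^{-3/2}$. Thus \eqref{MO} cannot hold with $\delta^{2q}$ in place of $\delta^{2p}$ and a mesh-independent constant in place of $C_{\rm inv}$.
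\end{remark}

\begin{remark}[The condition on $\eta$]
Some relation between $\ell$ and $\eta$ is needed. Compression is only required to be accurate to $\eps$, so it may insert arbitrary spatial modes with amplitude below $\eps$, for instance a global POD basis. A local space that retains such singular values can contain these modes. Part (a) asks for a logarithmic margin between the truncation level and the snapshot error.
\end{remark}

One might try to do better by keeping the $p$ neighboring trajectories separate instead of adding them up. If there are enough walls, this does not raise the order either.

\begin{theorem}\label{t:any}
Let $D=1$. Suppose that there are $p+1$ walls with $f_i=1$ and $\kappa_i=1+\nu_i\alpha$, where $\nu_0,\dots,\nu_p$ are distinct. Let $\ha_1,\dots,\ha_p$ be distinct nodes, $0<\tau\le\frac12$, and
\begin{equation}\label{comb}
v=\sum_{j=1}^p\int_0^Tg_j(s)\,\tu(s,\ha_j)\,ds,\qquad\sum_{j=1}^p\|g_j\|\le\tau^{-1}.
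\end{equation}
Then for all $\alpha\in\cA$ and $t\in[T/2,T]$,
\[
\|u(t,\alpha)-v\|_1\ge c\,|\ln\tau|^{-3/2}\prod_{j=1}^p|\alpha-\ha_j|-C\big(\tau+|\ln\tau|^2\eta/\tau\big),
\]
with $c,C$ independent of the nodes.
\end{theorem}

\begin{proof}
Let $\mu_j$ be the divided difference on $\ha_1,\dots,\ha_j$. These functionals satisfy \eqref{mubound}, and their span contains the evaluations at all $p$ nodes. Put $\ha_0=\alpha$. Cauchy's determinant formula reads
\[
\Big|\det\Big(\frac1{1+\nu_i\ha_j}\Big)_{i,j=0}^p\Big|=\frac{\prod_{i<j}|\nu_i-\nu_j|\,|\ha_i-\ha_j|}{\prod_{i,j}(1+\nu_i\ha_j)} .
\]
Passing from evaluations to divided differences divides it by $\prod_{1\le i<j}|\ha_i-\ha_j|$. Hence $|J(\alpha)|\ge c\prod_{j\ge1}|\alpha-\ha_j|$. Apply Lemma~\ref{l:Psi} with $q=p$ and $k=\lceil2\log_2(1/\tau)\rceil$. It gives $|\Psi(v)|\le C\tau^{-1}(2^{-k}+k^{7/2}\eta)$, and therefore
\[
Ck^{3/2}\|u(t,\alpha)-v\|_1\ge|\Psi(u(t,\alpha))|-|\Psi(v)|\ge|J(\alpha)|-C\tau-Ck^{7/2}\eta/\tau .\qedhere
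\]
\end{proof}

The coefficients $g_j$ may depend on $t$, $\alpha$ and the equation in any way. Suppose that they are bounded by a fixed power of $1/\delta$ and that the snapshots are sufficiently accurate. Then the error at the midpoint of a grid cell is at least $c\delta^p|\ln\delta|^{-3/2}$ for small $\delta$. This covers, for example, a joint POD of the $p$ trajectories truncated at any fixed power of $\delta$.

\section{Examples}\label{s:ex}
We now prove upper bounds for two heat equations and the Lagrange rule. Both have the form
\[
u_t+\kappa(\alpha)Au=\mathbf f_\alpha,\qquad1\le\kappa\le2,\qquad\|\mathbf f_\alpha\|_0\le C,
\]
where $\mathbf f_\alpha$ is independent of time and $A=-\Delta$ is the positive definite operator with form domain $V$. Thus $u=(\kappa A)^{-1}(1-e^{-t\kappa A})\mathbf f_\alpha$. The spectral theorem gives, for all $t>0$ and $j\ge0$,
\begin{equation}\label{reg}
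\|Au(t)\|_0\le C,\qquad t^j\|\partial_t^ju(t)\|_1\le Cj!\sqrt t,\qquad\|u_t\|_{1,T}\le C .
\end{equation}
The same bounds hold for $y=I_\alpha[u]$. Throughout the section we assume
\begin{equation}\label{eta1}
\eta_1:=\Delta t+\max_{\ha}\|\tu(\ha)-u(\ha)\|_{1,T}\le e^{-\sqrt\ell}.
\end{equation}
On quasi-uniform meshes this holds once $h$, $\Delta t$ and $\eps/h$ are small enough. Note that $\eta\le C\eta_1$.

\subsection{An approximation result}
Let $\Pi$ be the $H^1$-orthogonal projector on $V^\ell(\alpha)$, and set
\[
\|z\|_X=\sup_{0\le t\le T}\|z(t)\|_1+\int_0^T\|z_t\|_0\,dt .
\]

\begin{lemma}\label{l:up}
For every $g\in L^2(0,T)$ and $j\ge0$,
\begin{equation}\label{up1}
\|(1-\Pi)\cS_yg\|_1\le Ce^{-c\sqrt\ell}\|g\|,\qquad\|(1-\Pi)(t\partial_t)^jy\|_X\le C_je^{-c\sqrt\ell}.
\end{equation}
For every absolutely continuous $v:[0,T]\to V^\ell(\alpha)$ with $v(0)=0$,
\begin{equation}\label{up2}
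E(\alpha)\le C\big(\|u(\alpha)-v\|_X+\Delta t\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lfloor\sqrt\ell\rfloor$. On each interval $[(2/3)^{i+1}T,(2/3)^iT]$ with $0\le i<n$, replace $y$ by the first $n$ terms of its Taylor series at the right endpoint. Replace it by zero on $(0,(2/3)^nT)$. The resulting function takes values in a space of dimension at most $\ell$. By the second bound in \eqref{reg}, it differs from $y$ by at most $Ce^{-c\sqrt\ell}$ in $H^1(\Omega)$.

With \eqref{eta1} we get $\ts_{\ell+1}(\alpha)\le Ce^{-c\sqrt\ell}$, and then
\[
\|\cS_y(1-\rQ)g\|_0\le Ce^{-c\sqrt\ell}\|g\|,\qquad\|A\cS_y(1-\rQ)g\|_0\le C\|g\| .
\]
The inequality $\|z\|_1^2\le C\|z\|_0\|Az\|_0$ turns these into an $H^1$ bound. Since $\cS_{\ty}\rQ g\in V^\ell(\alpha)$ and
\[
\cS_yg-\cS_{\ty}\rQ g=\cS_y(1-\rQ)g+\cS_{y-\ty}\rQ g,
\]
the first estimate in \eqref{up1} follows. Denote its factor $Ce^{-c\sqrt\ell}$ by $\vartheta$.

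Let $U(t)=\int_0^t(1-\Pi)y\,ds$. By the estimate just proved and \eqref{reg},
\[
\|U(t)\|_1\le C\min\{\vartheta,t^{3/2}\}\le C\vartheta^{1/2}t^{3/4},\qquad\|(t\partial_t)^{2i}U(t)\|_1\le C_it^{3/2}.
\]
Apply the Landau--Kolmogorov inequality in the logarithmic time variable on the half-line $(-\infty,\ln t]$. It gives $\|(t\partial_t)^iU(t)\|_1\le C_i\vartheta^{1/4}t^{9/8}$. Hence
\[
\|(t\partial_t)^j(1-\Pi)y(t)\|_1\le C_j\vartheta^{1/4}t^{1/8}\qquad\text{for all }j .
\]
Using this for $j$ and $j+1$ proves the second estimate in \eqref{up1}.

The bound \eqref{up2} comes from the standard energy argument \cite{Th}. Put $z=u-v$ and $e^n=u_\ell^n-v(t_n)$, so that $e^0=0$. Integrating \eqref{pde} over a time step gives, for $\phi\in V^\ell(\alpha)$,
\[
(e^n-e^{n-1},\phi)_0+\Delta t\,a_\alpha(e^n,\phi)=\int_{t_{n-1}}^{t_n}\Big[(z_t,\phi)_0+a_\alpha\big(u(t)-u(t_n)+z(t_n),\phi\big)\Big]dt .
\]
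Take $\phi=e^n$, sum over $n$, and use $\|u-\bar u\|_{1,T}\le\Delta t\|u_t\|_{1,T}$. This yields
\[
\max_n\|e^n\|_0^2+\Delta t\sum_n\|e^n\|_1^2\le C\big(\|z\|_X^2+\Delta t^2\big),
\]
and \eqref{up2} follows by the triangle inequality.
\end{proof}

\subsection{Heat equation with a parametrized source}
Let $\Omega=(0,\pi)^d$, with Dirichlet conditions on $x_1=0$ and $x_1=\pi$ and natural conditions on the other faces. For $\alpha\in\cA=[2,3]$ consider
\begin{equation}\label{ex1}
u_t=\Delta u+\mathbf 1_{\{x_1<\pi/2\}}+\alpha^p\,\mathbf 1_{\{x_1>\pi/2\}} .
\end{equation}
There are walls with $\beta_0=1$ and $\beta_1=\alpha^p$, so the problem is nondegenerate. It shows that the exponent $3/4$ in Theorem~\ref{t:main} is optimal.

\begin{theorem}\label{t:sharp}
For problem \eqref{ex1}, sufficiently small $\delta$, and under \eqref{eta1},
\[
E\le C\big(\delta^p\ell^{-3/4}+e^{-c\sqrt\ell}\big).
\]
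Consequently, there is $C_*$ such that, for $\ell\ge C_*\ln^2\delta$ and $\eta_1\le e^{-C_*\sqrt\ell}$,
\[
c\,\delta^p\ell^{-3/4}\le E\le C\,\delta^p\ell^{-3/4}.
\]
\end{theorem}

\begin{proof}
The interpolant $y$ solves \eqref{ex1} with $\alpha^p$ replaced by a number $\gamma=\alpha^p+O(\delta^p)$, and $\gamma\ge3/2$ for small $\delta$. The $j$-th sine coefficient of its source is $2(1+\gamma)/(\pi j)$ for odd $j$, is $4(1-\gamma)/(\pi j)$ for $j\equiv2\pmod4$, and is zero for $4\mid j$. Therefore
\[
y=\sum_{4\nmid j}\frac{b_j}{j^3}(1-e^{-j^2t})\sin jx_1,\qquad u-y=\sum_{4\nmid j}\frac{d_j}{j^3}(1-e^{-j^2t})\sin jx_1,
\]
with $c\le|b_j|\le C$ and $|d_j|\le C\delta^p$.

We use the theorem of Fattorini and Russell \cite[\S3]{FR} for the exponents $i^2+1$, $i\ge0$, and multiply the resulting functions by $e^{-t}$. This gives $g_j\in L^2(0,T)$, $j\ge1$, with
\[
\int_0^Tg_j(t)e^{-i^2t}dt=\begin{cases}1,&i=j,\\0,&i\ne j,\ i\ge0,\end{cases}\qquad\|g_j\|\le e^{Cj}.
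\]
For $4\nmid j$ we have $\cS_yg_j=-b_jj^{-3}\sin jx_1$, so \eqref{up1} yields $\|(1-\Pi)\sin jx_1\|_1\le e^{Cj-c\sqrt\ell}$. Let $z_k$ be the sum of the terms with $j\le k$ in the series for $u-y$. Then
\[
\|(1-\Pi)z_k\|_X\le Ce^{Ck-c\sqrt\ell},\qquad\|u-y-z_k\|_X\le C\delta^p\Big(\sum_{j>k}j^{-4}\Big)^{\frac12}\le C\delta^p(k+1)^{-3/2}.
\]
Take $v=\Pi(y+z_k)$ in \eqref{up2} and use \eqref{up1} with $j=0$. We obtain
\[
E(\alpha)\le C\big(\delta^p(k+1)^{-3/2}+e^{Ck-c\sqrt\ell}\big).
\]
The choice $k=\lfloor c'\sqrt\ell\rfloor$ with a small $c'$ proves the first claim. For $\ell\ge C_*\ln^2\delta$ one has $e^{-c\sqrt\ell}\le C\delta^p\ell^{-3/4}$, and the matching lower bound is Theorem~\ref{t:main}(b).
\end{proof}

In particular, for this problem the LRTD--ROM converges on a fixed parameter grid as $\ell$ grows and the snapshots are refined accordingly.

\subsection{Heat equation with a parametrized conductivity}
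Let $\Omega$ be any bounded Lipschitz domain, $V=H^1_0(\Omega)$ and $\mathbf f\in L^2(\Omega)$. For $\alpha\in\cA=[1,2]$ consider
\begin{equation}\label{ex2}
u_t=\alpha\Delta u+\mathbf f .
\end{equation}
For $\mathbf f=1$ this is the thermal block with one block. All walls then have $\beta=1/\alpha$, so \eqref{N} fails. The conclusion of Theorem~\ref{t:main}(b) fails as well.

\begin{theorem}\label{t:inf}
For problem \eqref{ex2}, under \eqref{eta1}, and for every integer $q\ge1$,
\[
E\le C_q\big(\delta^q+e^{-c\sqrt\ell}\big).
\]
\end{theorem}

\begin{proof}
Fix $\alpha$, write $u=u(\cdot,\alpha)$, and let $\cD=t\partial_t-1$. For a node $\ha$ used by $I_\alpha$ we have
\[
u(t,\ha)=e^{-s}u(e^st),\qquad s=\ln(\ha/\alpha)=O(\delta).
\]
The $s$-derivative of $e^{-s}u(e^st)$ is $e^{-s}(\cD u)(e^st)$. Taylor's formula in $s$ and \eqref{reg} therefore give, for $0\le j<q$,
\[
\Big\|\cD^jy-\sum_{i<q}m_i\cD^{i+j}u\Big\|_X\le C_q\delta^q,\qquad m_0=1,\quad|m_i|\le C_q\delta^i,
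\]
where $m_i=I_\alpha[s^i]/i!$. Let $\sum_{j<q}b_jz^j$ be the Taylor polynomial of $(\sum_{i<q}m_iz^i)^{-1}$ at $z=0$. Then $|b_j|\le C_q\delta^j$, and hence
\[
\Big\|u-\sum_{j<q}b_j\cD^jy\Big\|_X\le C_q\delta^q .
\]
Take $v=\Pi\sum_{j<q}b_j\cD^jy$ in \eqref{up2} and use \eqref{up1}.
\end{proof}

Thus, with accurate snapshots and $\ell$ a sufficiently large multiple of $\ln^2\delta$, linear interpolation gives any prescribed order for one block. For two blocks with walls it gives at most order two, up to a logarithm.

\begin{remark}[Cases not covered]
The lower bounds require flat Dirichlet walls with locally constant data. They do not apply to the Robin and Neumann test problems of \cite{MO}. The rate $\ell^{-3/4}$ is shown to be attained by \eqref{ex1}. We do not know whether the thermal block attains it or converges more slowly.
\end{remark}

\end{document}
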